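\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,tikz}

\newcommand{\NP}{{\sf NP}}
\newcommand{\coNP}{{\sf coNP}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\problemdef}[3]{\begin{center}\fbox{\begin{minipage}{.93\textwidth}
\textsc{#1}\\[2pt]
\begin{tabular}{r p{0.78\textwidth}}
\textit{Instance:} & #2\\
\textit{Question:} & #3
\end{tabular}\end{minipage}}\end{center}}
\newtheorem{open}{Open Problem}

\begin{document}

\title{A Short Proof That Balancing International Kidney Exchange Is NP-Hard
When Cycle Length Is Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof That Balancing International Kidney Exchange Is NP-Hard}
\institute{}
\maketitle

\begin{abstract}
A partitioned permutation game models a round of international kidney exchange
with no bound on the length of exchange cycles. Benedek, Bir\'o, Cs\'aji,
Johnson, Paulusma and Ye proved that it is \NP-hard to find a maximum cycle
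packing closest to a given target allocation, even if each country has at most
two patient-donor pairs. This holds both for the largest deviation and for the
lexicographic order on deviations. We give a simpler proof, by a direct
reduction from {\sc $3$-Colouring}. It uses a single gadget, namely three cycles
of equal length through a common vertex, and the maximum cycle packings are
exactly the assignments of colours to vertices. We also give a short proof of
their dichotomy for testing core membership. There, an allocation with values
$1$, $2$ and $3$ removes the case analysis from the \coNP-hardness argument.
\end{abstract}

\section{Introduction}\label{s-intro}

We give short proofs of the two hardness theorems of Benedek et
al.~\cite{BBCJPY} on \emph{partitioned permutation games}. These games come from
international kidney exchange, so we begin with this application.

\medskip\noindent
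{\bf Kidney Exchange.}
A pool of patient-donor pairs is described by a directed graph $G=(V,A)$ without
loops, the \emph{compatibility graph}. An arc $(u,w)$ means that the donor
of~$u$ can give a kidney to the patient of~$w$. Transplants take place along
directed cycles, which we simply call \emph{cycles}; they may have any length
from $2$ upwards. A \emph{cycle packing} is a set of vertex-disjoint cycles, and
its \emph{size} is the number of vertices it covers. An \emph{optimal solution}
is a cycle packing of maximum size.

\medskip\noindent
{\bf Cooperative Game Theory.}
In an international programme, $V$ is partitioned into sets $V_p$, one for each
country or \emph{player} $p$ in a set $N$ of size~$n$. We say that $p$
\emph{owns} the vertices of~$V_p$. The \emph{value} $v(S)$ of a \emph{coalition}
$S\subseteq N$ is the largest size of a cycle packing that uses only vertices
owned by players in~$S$. The pair $(N,v)$ is a \emph{partitioned permutation
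game}, and $c=\max_p|V_p|$ is its \emph{width}. As an input, a game is given by
$G$ and the partition.

For a vector $x$ we write $x(S)=\sum_{p\in S}x_p$. An \emph{allocation} is a
vector $x\in\mathbb{R}^N$ with $x(N)=v(N)$; input allocations are rational. A
coalition $S$ \emph{blocks} $x$ if $x(S)<v(S)$. The \emph{core} is the set of
allocations that no coalition blocks.

\medskip\noindent
{\bf The Model.}
In the credit system of Klimentova et al.~\cite{KVPS21}, each round comes with a
\emph{target allocation}~$x$. For an optimal solution $\C$, let $s_p(\C)$ be the
number of vertices of $V_p$ covered by~$\C$. The \emph{deviation} of $p$ is
$|x_p-s_p(\C)|$. Let $d(\C)$ list the $n$ deviations from largest to smallest,
and let $d_1(\C)$ be its first entry. An optimal solution is \emph{weakly close}
to $x$ if it minimizes $d_1$ among the optimal solutions, and \emph{strongly
close} to $x$ if it minimizes $d$ lexicographically among them. Every strongly
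close optimal solution is weakly close.

\medskip\noindent
{\it Example 1.}
The game in Figure~\ref{f-edge} has $v(N)=4$. It has nine optimal solutions,
each consisting of a cycle $uu^iu$ and a cycle $ww^jw$. Give the owners of $u$
and $w$ target~$1$, and the other three players target~$\frac23$. The largest
deviation is $\frac23$ if $i\neq j$, and it is $\frac43$ if $i=j$. So the weakly
close optimal solutions are the proper $3$-colourings of a single edge
$uw$.\qed

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.9,
  vx/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node[vx] (u) at (0,0) {$u$};
\node[vx] (w) at (6.4,0) {$w$};
\foreach \i/\h in {1/1.25,2/0,3/-1.25}{
  \node[vx] (u\i) at (2.6,\h) {$u^{\i}$};
  \node[vx] (w\i) at (3.8,\h) {$w^{\i}$};
  \draw[<->] (u) -- (u\i);
  \draw[<->] (w) -- (w\i);
  \draw[dashed] (3.2,\h) ellipse (1.2 and 0.52);}
\draw[dashed] (0,0) circle (0.5);
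\draw[dashed] (6.4,0) circle (0.5);
\end{tikzpicture}
\caption{A game of width~$2$ with five players, shown by dashed curves. Each
double arrow is a cycle of length~$2$.}\label{f-edge}
\end{figure}

\subsection*{Related Work}

An optimal solution can be found in polynomial time by solving an assignment
problem; see Abraham, Blum and Sandholm~\cite{ABS07}. If only cycles of
length~$2$ are allowed, then even a strongly close optimal solution can be found
in polynomial time~\cite{BBKPP}. The main theorem of Benedek et al.\ shows that
this fails for unbounded cycle length, unless ${\sf P}=\NP$.

\begin{theorem}[{\cite[Theorem 4]{BBCJPY}}]\label{t-close}
Given a partitioned permutation game of width~$2$ and a target allocation, it is
\NP-hard to find a weakly close optimal solution, and it is \NP-hard to find a
strongly close one.
\end{theorem}

\noindent
Their proof goes through a lemma on cycle packings with interval constraints,
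which is proved by a reduction from a restricted form of {\sc Exact $3$-Cover}.
The graph has a bipartite part that records incidences, a path for each set, and
a pool of sources and sinks that limits how many of the paths can be used. The
same paper also classifies the complexity of the core.

\begin{theorem}[{\cite[Theorem 3]{BBCJPY}}]\label{t-core}
Every partitioned permutation game has a core allocation, and one can be
computed in polynomial time. Testing whether a given allocation lies in the core
takes polynomial time for width~$1$ and is \coNP-complete for every fixed width
$c\geq2$.
\end{theorem}

\noindent
For an {\sc Exact $3$-Cover} instance with $3q$ elements, their hardness proof
uses the payoffs $3-\frac{q+1}{9q^2}$, $3-\frac{2q-1}{18q^2}$ and
$1+\frac1{9q}$. It then narrows down a blocking coalition through four cases,
each with its own estimates. The existence and computation of core allocations
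for width~$1$ go back to Tijs et al.~\cite{TPPR84} and Curiel and
Tijs~\cite{CT86}.

\subsection*{Our Results}

Our main contribution is a simpler proof of Theorem~\ref{t-close}, which applies
Example~1 to all edges of a graph at once. It has one gadget and no intermediate
lemma. The optimal solutions can be read off from the construction, and one
formula for $d_1$ gives both directions of the reduction.

We also prove all of Theorem~\ref{t-core}. In our hardness construction each
player is paid one unit per vertex, after which one unit is moved from one
player to another. The blocking coalitions are then identified in a single step.

The lemma in~\cite{BBCJPY} gives a little more than Theorem~\ref{t-close}
states, since its target is the all-ones vector. To show that this is not lost,
we add a short proof of it as well. The other two proofs do not depend on it.

\begin{proposition}[{\cite[hardness part of Lemma 1]{BBCJPY}}]\label{p-ones}
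For partitioned permutation games of width~$2$ with $v(N)=n$, it is
\NP-complete to decide if some optimal solution $\C$ has $s_p(\C)=1$ for every
$p\in N$.
\end{proposition}

\noindent
All three statements are due to Benedek et al. Our proofs use no result
from~\cite{BBCJPY}, and we do not revisit the randomized algorithm or the
simulations of that paper.

Several ingredients have precedents. In the proof of Theorem~\ref{t-close}, a
player with two vertices acts as a \emph{forbidden pair}. Such pairs are known
to make path and matching problems hard~\cite{GMO76,IRT78,DPSW11}. Viewing a
colouring as a choice of one copy of each vertex is also standard; see for
example~\cite{Lu86}. In the proof of Theorem~\ref{t-core}, the polynomial-time
parts are the known arguments from~\cite{CT86,BBCJPY}, included for
completeness. For the hardness part, we keep from~\cite{BBCJPY} the idea of
tying cycles, which enforce all-or-nothing choices, to a bipartite part through
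players with two vertices. Underpaying one player, so that a blocking coalition
must be fully covered, is a device used for $b$-matching games
in~\cite[Theorem 1]{BBKPP}. Copies of $K_{3,3}$ also appear in the hardness
proof for core membership of those games in~\cite{BKPW18}.

\section{The Proofs}\label{s-proofs}

For Theorem~\ref{t-close} we use the following \NP-complete
problem~\cite{GJS76}.

\problemdef{$3$-Colouring}{An undirected graph $H=(W,E)$.}{Is there a map
$f\colon W\to\{1,2,3\}$ that is \emph{proper}, that is, $f(u)\neq f(w)$ for
every $uw\in E$?}

\noindent
{\bf Theorem~\ref{t-close} (restated).}
{\it Given a partitioned permutation game of width~$2$ and a target allocation,
it is \NP-hard to find a weakly close optimal solution, and it is \NP-hard to
find a strongly close one.}

\begin{proof}
Let $H=(W,E)$ be an instance of {\sc $3$-Colouring}, which we may assume has no
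isolated vertices. For each $u\in W$, the graph $G$ has a component formed by
three cycles $C_u^1,C_u^2,C_u^3$ that meet only in a vertex~$u$. The cycle
$C_u^i$ passes through $u$ and, in any order, through one new vertex $u_e^i$ for
each edge $e$ incident with~$u$. The players and their targets are as follows:
\begin{itemize}
\item[--] for each $u\in W$, a player with target $1$ owns $u$;
\item[--] for each $e=uw\in E$ and $i\in\{1,2,3\}$, a player $(e,i)$ with target
$\frac23$ owns $u_e^i$ and $w_e^i$.
\end{itemize}
This game has width~$2$ and is constructed in polynomial time.

The only cycles of $G$ are the cycles $C_u^i$. The three cycles at $u$ intersect
and have the same length $1+\deg_H(u)$. So the optimal solutions are exactly the
packings
\[
\C_f=\{C_u^{f(u)}\mid u\in W\}\qquad\text{for } f\colon W\to\{1,2,3\}.
\]
Their size is $|W|+2|E|$. This is also the sum of the targets, so the targets
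form an allocation.

Under $\C_f$, the owner of each $u\in W$ has deviation~$0$. Player $(e,i)$ has
one covered vertex for each end of $e$ with colour~$i$. Its deviation is
therefore $\frac43$ if both ends have colour~$i$, and at most $\frac23$
otherwise. Hence
\[
d_1(\C_f)\leq\tfrac23\ \text{ if $f$ is proper,}\qquad
d_1(\C_f)=\tfrac43\ \text{ if it is not.}
\]
So, given any weakly close optimal solution $\C_f$, and in particular any
strongly close one, $H$ is $3$-colourable if and only if $f$ is proper.\qed
\end{proof}

\noindent
Our other two reductions start from the following \NP-complete problem;
see~\cite{Sc78} and~\cite[Problem LO4]{GJ79}.

\problemdef{Positive $1$-in-$3$ SAT}{A nonempty list $\Phi$ of clauses, each a
set of three variables.}{Can the variables be given values in $\{0,1\}$ so that
each clause contains exactly one variable of value~$1$?}

\noindent
We also use the Hungarian method~\cite{Ku55} in the following form. Given a
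bipartite graph with integer edge weights that has a perfect matching, it finds
in polynomial time a perfect matching of maximum weight and a rational number
for each vertex. These numbers sum to the weight of the matching, and the two
numbers on any edge sum to at least the weight of that edge.

\medskip\noindent
{\bf Theorem~\ref{t-core} (restated).}
{\it Every partitioned permutation game has a core allocation, and one can be
computed in polynomial time. Testing whether a given allocation lies in the core
takes polynomial time for width~$1$ and is \coNP-complete for every fixed width
$c\geq2$.}

\begin{proof}
We begin with the algorithms. Suppose that $y\in\mathbb{R}^V$ satisfies
\begin{equation}\label{e-cycles}
y\geq0\qquad\text{and}\qquad y(V(C))\geq|V(C)|\ \text{ for every cycle $C$.}
\end{equation}
Summing over the cycles of a packing gives $\sum_{p\in S}y(V_p)\geq v(S)$ for
every $S\subseteq N$.

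Join two copies of $V$ by an edge $(u,w)$ of weight~$1$ for each arc
$(u,w)\in A$, and an edge $(u,u)$ of weight~$0$ for each $u\in V$. Perfect
matchings correspond to cycle packings, and weight corresponds to size. So the
Hungarian method computes $v(N)$. It also gives numbers $\alpha_u,\beta_u$ with
total $v(N)$ such that $\alpha_u+\beta_u\geq0$ for $u\in V$ and
$\alpha_u+\beta_w\geq1$ for $(u,w)\in A$. Summing along a cycle shows that
$y_u=\alpha_u+\beta_u$ satisfies~\eqref{e-cycles}. Thus $x_p=y(V_p)$ defines a
core allocation.

For width~$1$ we identify $N$ with $V$. Then~\eqref{e-cycles} is sufficient for
an allocation $y$ to be in the core. It is also necessary, as single vertices
and vertex sets of cycles are coalitions. To test it, check that $y\geq0$, give
each arc $(u,w)$ length $y_u-1$, and look for a negative cycle with the
Bellman--Ford algorithm. For any width, each value $v(S)$ can be computed in the
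same way as $v(N)$. So a blocking coalition is a certificate, and the problem is
in \coNP.

\medskip
It remains to prove hardness. We may take $c=2$, since for larger $c$ we can add
a player with $c$ isolated vertices and payoff~$0$. Let $\Phi$ be an instance of
{\sc Positive $1$-in-$3$ SAT}. List every clause twice, so that each variable
occurs at least twice. Take two new variables $a$ and $b$, and write each clause
$\{z_1,z_2,z_3\}$ as the equation
\[
z_1+z_2+z_3=a+b+b.
\]
Setting all variables to $1$ solves this system. Moreover, $\Phi$ is a
yes-instance if and only if the system has a $0/1$ solution with $a=1$ and
$b=0$.

The players are the occurrences of variables in the system, six for each
equation. Player $p$ owns two vertices $p'$ and $p''$. The arcs are as follows:
\begin{itemize}
\item[--] for each variable, including $a$ and $b$, the vertices $p'$ of its
occurrences form a cycle;
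\item[--] $p''$ and $q''$ are joined in both directions whenever $p$ and $q$ are
on opposite sides of the same equation.
\end{itemize}
So $G$ is a disjoint union of cycles and bidirected copies of $K_{3,3}$.

Call a coalition $S$ \emph{perfect} if $v(S)=2|S|$, that is, if $S$ can cover
all its own vertices. On the cycle of a variable, $S$ can do so if and only if
it owns all of the cycle or none of it. In a copy of $K_{3,3}$, it can do so if
and only if it owns equally many vertices on the two sides. Hence \emph{$S$ is
perfect if and only if it consists of the occurrences of the variables that
equal $1$ in some $0/1$ solution of the system}. In particular, $N$ is perfect.

Fix an occurrence $p_a$ of $a$ and an occurrence $p_b$ of $b$, and set
\[
x_{p_a}=1,\qquad x_{p_b}=3,\qquad x_p=2\ \text{ for all other players $p$.}
\]
Then $x(N)=2n=v(N)$, so $x$ is an allocation. For every coalition $S$, the
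integers $v(S)$ and $x(S)$ satisfy $v(S)\leq2|S|$ and $x(S)\geq2|S|-1$. So $S$
blocks $x$ if and only if both bounds are attained, that is, $S$ is perfect,
$p_a\in S$ and $p_b\notin S$. Such a coalition exists if and only if the system
has a $0/1$ solution with $a=1$ and $b=0$. Thus $x$ is outside the core if and
only if $\Phi$ is a yes-instance.\qed
\end{proof}

\noindent
For the all-ones target, we use the gadget of Theorem~\ref{t-close} with two
cycles instead of three.

\medskip\noindent
{\bf Proposition~\ref{p-ones} (restated).}
{\it For partitioned permutation games of width~$2$ with $v(N)=n$, it is
\NP-complete to decide if some optimal solution $\C$ has $s_p(\C)=1$ for every
$p\in N$.}

\begin{proof}
The solution $\C$ is a certificate, so the problem is in \NP. Let $\Phi$ be an
instance of {\sc Positive $1$-in-$3$ SAT} with $m$ clauses, in which $k$
variables occur. For each of the $3m$ occurrences $o$ and each $j\in\{0,1\}$,
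create a player that owns two vertices $o^j$ and $\bar o^j$. Complete the graph
as follows:
\begin{itemize}
\item[--] for each variable $z$, add a vertex $z$ and two cycles $C_z^0,C_z^1$,
where $C_z^j$ passes through $z$ and the vertices $o^j$ of the occurrences
of~$z$;
\item[--] for each clause and each $j\in\{0,1\}$, add $j+1$ \emph{hubs}, each
joined in both directions to the three vertices $\bar o^j$ of that clause.
\end{itemize}
Each vertex $z$ and each hub has its own player, so $n=6m+k+3m$.

An optimal solution contains exactly one of $C_z^0,C_z^1$ for each~$z$; we give
$z$ value $j$ if it contains $C_z^j$. A component with $j+1$ hubs is bipartite.
In it, an optimal solution covers the hubs and exactly $j+1$ of the three other
vertices, and every choice of these is possible. So $v(N)=(k+3m)+2m+4m=n$.

Every player has exactly one covered vertex if and only if the covered vertices
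$\bar o^0$ are those of the occurrences of value~$1$, and the covered vertices
$\bar o^1$ are those of the occurrences of value~$0$. This can be arranged if
and only if each clause has one variable of value $1$ and two of value~$0$.\qed
\end{proof}

\section{Conclusions}\label{s-con}

We reproved both hardness theorems of~\cite{BBCJPY} for width~$2$, using graphs
in which the relevant cycle packings can be described explicitly. The proof of
Theorem~\ref{t-close} shows that the problem is hard even when every component
consists of three cycles of equal length through a common vertex. As
{\sc $3$-Colouring} stays \NP-complete for graphs of maximum
degree~$4$~\cite{GJS76}, these cycles may be assumed to have length at most~$5$.

Our reductions choose the target freely, as does the one in~\cite{BBCJPY}. In
the first round of a programme there are no credits, and the target is
prescribed by a solution concept. Our proofs do not cover this setting, which
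suggests the following question.

\begin{open}
What is the complexity of finding a weakly close optimal solution for a
partitioned permutation game of width~$2$, if the given target allocation is
promised to be the Shapley value of the game?
\end{open}

\end{document}
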